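# On k-Randomization, Outliers and a Square-Root Law for Re-identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbed record is k-randomized when at least k original records, counting its source, fit it as well as its source or better. This notion was proposed as the counterpart of k-anonymity for additive noise. We ask what it guarantees against an adversary who knows the original records, reads the whole perturbed table, and guesses a name for every row, with repetitions allowed. Suppose that records are perturbed independently, and that an expected fraction of at most $q\le 1/2$ fail to be k-randomized. We show that the worst-case expected fraction of rows which are k-randomized and yet named correctly is $(1+o(1))\sqrt{q(1-q)/(2k)}$, as $k\to\infty$ with $q\gg(\ln k)^2/k$. The upper bound holds for every database and every perturbing density, and uniform noise attains it. With no restriction on $q$, the worst case is $(1+o(1))/\sqrt{8k}$, rather than the $1/k$ of k-anonymity. Gaussian noise attains the same exponent on databases of quasi-polynomial size. The risk falls to $O((\ln k)/k)$ if each record is k-randomized with probability at least one half, or if the adversary may not repeat a name.

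## 1 Introduction

Personal records are commonly protected either by coarsening them or by adding noise. In k-anonymity [13], the table is divided into groups of at least $k$ indistinguishable rows. In randomization [2], each record receives independent noise. Aggarwal [1] put the two methods on a common scale by counting the original records which fit a perturbed row at least as well as its source. When the count is at least $k$, the row is *k-randomized*, and is regarded as having the protection of k-anonymity. Since some records, notably outliers, usually fall short, a release is summarized in [1] by the count at a low quantile $q$.

This summary suggests that the fraction $q$ is at risk while the other rows are safe. For k-anonymity such a reading is correct, because disclosing one group says nothing about the order within another. In this paper, we ask whether it is correct for randomization. *How much protection do the k-randomized rows retain, when they are published together with the rows which are not?*

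The answer turns on records which are missing from their usual place. Consider a cluster of $k$ records and an outlier whose perturbed row lands inside the cluster with probability $u$. When it does so, it is k-randomized. However, an adversary who reads the whole table sees that no row lies where the outlier was expected. The odds that a suitable row of the cluster belongs to the outlier then rise from $1/k$ to about $1/(uk)$. With $k$ outliers and $u\approx 1/\sqrt k$, a constant fraction of the cluster's rows have such a candidate. We show that no other effect is stronger.

We use the term *residual risk* for the expected fraction of rows which are both k-randomized and correctly named. The adversary knows the original records and may repeat names. Our contributions are as follows:

(1) We determine the worst-case residual risk over all databases and perturbing densities, including the leading constant. It is asymptotic to $\sqrt{q(1-q)/(2k)}$ when $(\ln k)^2/k\ll q\le 1/2$, and to $1/\sqrt{8k}$ when $q\ge 1/2$. Uniform noise attains these values.

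(2) We show that, for uniform noise, the effect is one of high dimensionality. The risk is $k^{-1+o(1)}$ in dimension $o(\ln k)$, and can be of order $k^{-1/2}$ in dimension $O(\ln^2k)$.

(3) We show that gaussian noise has the same worst-case exponent. The example has $\exp(O(\ln^3k))$ records.

(4) We give two conditions, one on the release and one on the adversary, each of which restores $1/k$ up to a logarithmic factor.

Linking a whole table at once is known to help an adversary, both for generalized data [6] and in experiments on masked data [8]. The probabilistic k-anonymity of [9] bounds the adversary's posterior by definition, and is a different requirement from a likelihood count. Our attack model is the matching setting of Carey et al. [4], which is the closest earlier work. They exhibit a gain of $7/6$ over row-by-row attacks, and bound the accuracy by the expected fraction of distinct outputs, which is 1 under continuous noise. Han and Niles-Weed [7] and Liang and Han [10] compare a shuffled sample with an i.i.d. sample in terms of the overlaps of the row distributions. To our knowledge, none of this work bounds the risk of the k-randomized rows. A bound on overall accuracy cannot reveal our effect, since the overall accuracy in our main example is about $q$ with or without the rest of the table.

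Section 2 sets up the model. Section 3 proves the upper bounds, and section 4 constructs the extremal data sets. Section 5 discusses the implications and the remaining gaps.

## 2 Effects of Reading the Whole Table

The database $\mathcal D$ consists of records $X_1\ldots X_N\in\mathbb R^d$, not necessarily distinct. Record $i$ is perturbed to $Z_i=X_i+Y_i$, where the $Y_i$ are independent with density $f_Y$. Thus $Z_i$ has density $f_i(z)=f_Y(z-X_i)$, and the log-likelihood fit of [1] is $\ln f_i(z)$. The rows $Z_i$ are published in uniformly random order. We assume $2\le k\le N$ throughout.

**Definition 2.1** *The randomization level of record $i$ is $kr(X_i)=\#\{j: f_j(Z_i)\ge f_i(Z_i)\}$. The record, or its row, is k-randomized if $kr(X_i)\ge k$. The failure fraction of the release is $\frac1N\sum_iP(kr(X_i)<k)$.*

A failure fraction of at most $q$ says, in expectation, that the randomization level at quantile $q$ is at least $k$.

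**Definition 2.2** *An attack is a possibly randomized rule which knows $\mathcal D$ and $f_Y$, reads the published table, and assigns a name in $\{1\ldots N\}$ to each row. Its residual risk is*

$$\frac1N\sum_{i=1}^NP\big(kr(X_i)\ge k\text{ and the row }Z_i\text{ is assigned the name }i\big).$$

*The residual risk $\mathcal R$ of the release is the supremum of this quantity over all attacks.*

As in [1] and [4], two rows may receive the same name. Theorem 3.2 treats attacks which are restricted in this respect.

Let $m(z)$ be the $k$th largest of $f_1(z)\ldots f_N(z)$, counted with multiplicity. Record $i$ is k-randomized exactly when $f_i(Z_i)\le m(Z_i)$. We define

$$\alpha=\frac1N\int m(z)\,dz .$$

**Observation 2.1** *An attack which names each row from that row alone has residual risk at most $\alpha\le 1/k$.*

Indeed, naming $j$ at the point $z$ contributes $f_j(z)/N$ if $f_j(z)\le m(z)$, and nothing otherwise. Moreover, $km\le\sum_if_i$. Hence the analogy with k-anonymity is sound for the row-by-row adversary considered in [1].

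## 3 Bounds for Arbitrary Perturbing Distributions

In this section, we use only that the rows are independent with densities $f_1\ldots f_N$. We first show that the other rows add little when the individual posteriors are spread out. We then reduce the general case to this one.

### 3.1 Information in the Other Rows

Let $\psi_1\ldots\psi_n$ be probability densities, and let $\pi$ be a uniformly random permutation of $\{1\ldots n\}$. Given $\pi$, let $W=(W_1\ldots W_n)$ have independent rows, where $W_t$ has density $\psi_{\pi(t)}$. The one-row posterior and the whole-table posterior are

$$p_t(i)=\frac{\psi_i(W_t)}{\sum_j\psi_j(W_t)},\qquad Q_t(i)=P(\pi(t)=i\mid W).$$

Let $D(\cdot\|\cdot)$ denote relative entropy, and set

$$\mathcal K=E\sum_tD(Q_t\|p_t)=\sum_t\big[H(\pi(t)\mid W_t)-H(\pi(t)\mid W)\big].\tag{1}$$

We also write $\chi(x)=x\ln(e/x)$. On $[0,1]$ this function increases from 0 to 1, and $\chi(x)/x$ decreases.

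The next proof uses the random-order argument from Radhakrishnan's proof of Brègman's theorem [12]. We apply it to marginals, as do Cuckler and Kahn [5] and Anari and Rezaei [3].

**Lemma 3.1** *We have $\mathcal K\le E\sum_t\sum_iQ_t(i)\,\chi(Q_t(i))$.*

**Proof:** The rows are independent given $\pi$, so $I(\pi;W)\le\sum_tI(\pi(t);W_t)$. Since $\ln n!\ge n\ln n-n$, we get

$$H(\pi\mid W)\ge\sum_tH(\pi(t)\mid W_t)-n.\tag{2}$$

For an upper bound, fix $W$ and an ordering of the rows. Let each row $t$ in turn draw an unused name with probability proportional to $Q_t$. This defines a sub-probability distribution on permutations. By Gibbs' inequality,

$$H(\pi\mid W)\le E\sum_t\ln\frac{\sum_{i\in U_t}Q_t(i)}{Q_t(\pi(t))},$$

where $U_t$ consists of the true names of row $t$ and of the rows after it.

Now order the rows by independent uniform times in $[0,1]$. Condition on $W$ and $\pi$, and put $x=Q_t(\pi(t))$. Given that row $t$ has time $1-y$, every other name lies in $U_t$ with probability $y$. By Jensen's inequality, the expected logarithm of the numerator is at most

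$$\int_0^1\ln\big(x+(1-x)y\big)\,dy=-1+\frac{x\ln(1/x)}{1-x}\le-1+\chi(x).$$

The last step uses $x\ln(1/x)\le1-x$, and the case $x=1$ follows by continuity. Therefore

$$H(\pi\mid W)\le\sum_tH(\pi(t)\mid W)-n+E\sum_t\chi\big(Q_t(\pi(t))\big).$$

Comparing with (2) and using (1) proves the lemma. ■

The right-hand side of Lemma 3.1 still involves the whole-table posterior. We now remove this dependence.

**Lemma 3.2** *For every $k\ge2$,*

$$\mathcal K\le 2e^6\Big(\ln k\cdot E\sum_t\|p_t\|_2^2+\frac nk\Big).$$

**Proof:** For $x,y\in[0,1]$, let $\delta(x,y)=x\ln(x/y)-x+y\ge0$. We claim that

$$x\chi(x)\le\tfrac12\delta(x,y)+e^6\,y\chi(y).\tag{3}$$

If $x\ge e^3y$, then $\delta(x,y)\ge2x\ge2x\chi(x)$. If $x<e^3y$, the monotonicity of $\chi(x)$ and of $\chi(x)/x$ gives $\chi(x)\le e^3\chi(y)$. This proves (3).

We also have $\chi(y)=y\ln k+ky\ln(e/(ky))/k\le y\ln k+1/k$. Apply (3) with $x=Q_t(i)$ and $y=p_t(i)$, and sum over $i$ and $t$. Lemma 3.1 gives

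$$\mathcal K\le\tfrac12\mathcal K+e^6\Big(\ln k\cdot E\sum_t\|p_t\|_2^2+\frac nk\Big).$$

Since $\mathcal K$ is finite by (1), the result follows. ■

**Lemma 3.3** *Let the guesses $\hat\pi(t)$ depend on $W$ and on randomness independent of $(\pi,W)$. If $C$ is the number of correct guesses, then*

$$\sqrt{E[C]}\le\sqrt{E\sum_tp_t(\hat\pi(t))}+\sqrt{\mathcal K}.$$

*This remains true if $n$ and the densities are themselves random and known to the adversary, with all expectations taken over them as well.*

**Proof:** We have $E[C]=E\sum_tQ_t(\hat\pi(t))$, where both posteriors vanish at a name outside the model. Squared Hellinger distance is at most relative entropy, so

$$\Big(\sqrt{Q_t(\hat\pi(t))}-\sqrt{p_t(\hat\pi(t))}\Big)^2\le D(Q_t\|p_t).$$

Now apply the triangle inequality for the norm $(E\sum_t(\cdot)^2)^{1/2}$. ■

### 3.2 Removing the Exposed Records

We cannot apply Lemma 3.2 usefully to the original table, because the rows which are not k-randomized may have concentrated posteriors. We will therefore disclose most of these rows to the adversary. Define

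$$g_i=\min(f_i,m),\qquad u_i=\int g_i,\qquad \beta=\frac1N\sum_i(1-u_i).$$

At least $k$ of the values $g_i(z)$ equal $m(z)$. Also, $1-u_i=\int(f_i-m)_+\le P(kr(X_i)<k)$. Hence, if the failure fraction is at most $q$,

$$\bar S:=\sum_ig_i\ge km,\qquad k\alpha\le1-\beta,\qquad\beta\le q.\tag{4}$$

Given the rows, mark each record $i$ as *hidden* with probability $g_i(Z_i)/f_i(Z_i)$, independently of the others. Every k-randomized record is hidden. The set $\mathcal H$ of hidden records contains each $i$ independently with probability $u_i$. Records with $u_i=0$ are omitted from the sums below.

We tell the adversary the name of every row which is not hidden. Given $\mathcal H$, the hidden rows follow the model of section 3.1 with densities $g_i/u_i$, $i\in\mathcal H$. Their values and order are independent of everything else that the adversary sees. The residual risk of an attack is therefore at most $E[C]/N$ in that model.

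For each point $z$, put

$$w_i=\frac{g_i}{u_i}\mathbf 1\{i\in\mathcal H\},\qquad S=\sum_iw_i,\qquad y_i=\frac{g_i(1-u_i)}{u_i},\qquad h=\sum_iy_i .$$

A hidden row at $z$ has one-row posterior $w_i(z)/S(z)$. For any nonnegative function $\Phi$, which may depend on $\mathcal H$, we have $E\sum_t\Phi(W_t)=E\int\Phi S$. Furthermore,

$$E[S]=\bar S,\qquad \mathrm{Var}(S)=\sum_ig_iy_i\le mh,\qquad\int h\le N\beta.\tag{5}$$

The next lemma is the source of both the square root and its constant.

**Lemma 3.4** *We have $E\sum_t\max_ip_t(i)\le N\big(\alpha+\sqrt{\alpha\beta/2}\big)$.*

**Proof:** The left-hand side equals $\int E\max_iw_i$. Fix $z$. For a hidden record $w_i=g_i+y_i$, so

$$\max_iw_i\le m+\max_iy_i\mathbf 1\{i\in\mathcal H\}.$$

Number the records so that $y_1\ge y_2\ge\cdots$, and let $P_i=\prod_{j<i}(1-u_j)$. The last maximum has expectation $\sum_iy_iu_iP_i$. By the Cauchy–Schwarz inequality,

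$$\Big(\sum_iy_iu_iP_i\Big)^2\le\sum_i\frac{u_iy_i^2}{2-u_i}\cdot\sum_iu_i(2-u_i)P_i^2 .$$

The second sum equals $\sum_i(P_i^2-P_{i+1}^2)$, which is at most 1. In the first sum,

$$\frac{u_iy_i^2}{2-u_i}=g_iy_i\,\frac{1-u_i}{2-u_i}\le\frac{my_i}2 .$$

Thus $E\max_iw_i\le m+\sqrt{mh/2}$. Integrate over $z$, and apply Cauchy–Schwarz again with $\int m=N\alpha$ and (5). ■

Call a hidden row at $z$ *thin* if $S(z)<\bar S(z)/2$.

**Lemma 3.5** *The expected number of thin rows is at most $2N\beta/k$. Moreover, $E\sum_t\|p_t\|_2^2\le4N/k$.*

**Proof:** We may ignore points with $m(z)=0$, since no hidden row lies there. By (5) and Chebychev's inequality, $P(S<\bar S/2)\le4mh/\bar S^2$. The expected number of thin rows is therefore at most

$$\int\frac{\bar S}2\cdot\frac{4mh}{\bar S^2}\le\frac2k\int h\le\frac{2N\beta}k .$$

Each thin row contributes at most 1 to $\sum_t\|p_t\|_2^2$. Since $E\sum_iw_i^2=\sum_ig_i(g_i+y_i)\le m\bar S+mh$, the other rows contribute in expectation at most

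$$\int\frac{2E\sum_iw_i^2}{\bar S}\le\int\Big(2m+\frac{2h}k\Big)\le2N\alpha+\frac{2N\beta}k .$$

By (4), the total is at most $N(2+2\beta)/k\le4N/k$. ■

Lemmas 3.2 and 3.5 show that, after averaging over $\mathcal H$,

$$\mathcal K\le c_0N\,\frac{\ln k}k,\qquad c_0=12e^6.\tag{6}$$

Combining (6) with Lemmas 3.3 and 3.4 proves our main upper bound.

**Theorem 3.1** *For every database and every perturbing density,*

$$\sqrt{\mathcal R}\le\sqrt{\alpha+\sqrt{\alpha\beta/2}}+\sqrt{c_0(\ln k)/k}.$$

From now on, we write $q^*=\min(q,1/2)$ and

$$\gamma(k,q)=\sqrt{\frac{q^*(1-q^*)}{2k}} .$$

**Corollary 3.1** *If the failure fraction is at most $q$, then, with an absolute implied constant,*

$$\mathcal R\le\gamma(k,q)+O\Big(\sqrt{\gamma(k,q)\,(\ln k)/k}+(\ln k)/k\Big).$$

**Proof:** By (4), $\alpha\le1/k$ and $\alpha\beta\le\beta(1-\beta)/k\le q^*(1-q^*)/k$. Substitute these into Theorem 3.1 and square. ■

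The dependence on $q$ improves when the fits have no ties.

**Corollary 3.2** *Suppose that the noise is gaussian, the records are distinct, and the failure fraction is at most $q$. Then*

$$\mathcal R\le\frac q{\sqrt{8(k-1)}}+O\big(k^{-3/4}\sqrt{\ln k}\big).$$

**Proof:** At almost every $z$, exactly $k-1$ of the densities exceed $m(z)$. The failure fraction therefore equals

$$\frac1N\int\sum_if_i\mathbf 1\{f_i>m\}=\beta+(k-1)\alpha .$$

Hence $\alpha\beta\le q^2/(4(k-1))$, and Theorem 3.1 applies. ■

### 3.3 When the Nominal Guarantee Survives

**Theorem 3.2** *The following hold for every database and every perturbing density.*

*(a) If each record is k-randomized with probability at least $u>0$, then $\mathcal R\le 2/(uk)+2c_0(\ln k)/k$.*

*(b) An attack which uses each name at most $\ell$ times has residual risk at most $4(\ell+1)/k+2c_0(\ln k)/k$.*

**Proof:** By Lemma 3.3 and (6), the residual risk of an attack is at most

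$$\frac2NE\sum_tp_t(\hat\pi(t))+2c_0\frac{\ln k}k .$$

In case (a), every $u_i\ge u$, so $\max_iw_i\le m/u$. The expected sum is then at most $N\alpha/u\le N/(uk)$.

In case (b), the thin rows contribute at most $2N/k$ in expectation. On any other row, a hidden name $i$ satisfies $p_t(i)\le(m/u_i)/(km/2)=2/(u_ik)$. Each name is used at most $\ell$ times, and $E\sum_{i\in\mathcal H}1/u_i\le N$. These rows therefore contribute at most $2\ell N/k$. ■

**Conclusion 3.1** *A residual risk far above $(\ln k)/k$ requires both records which are rarely k-randomized and an adversary who tries the same name on many rows.*

## 4 Extremal Data Sets

In this section, we construct data sets for the two perturbing distributions studied in [1]. Each consists of clusters and outliers, and each attack looks for outliers which are missing.

### 4.1 Uniform Perturbing Distribution

Let the noise be uniform on the cube $B_0=[0,1]^d$. Any other axis-parallel box reduces to this case by rescaling. The level $kr(X_i)$ is then the number of boxes $B_j=X_j+B_0$ which contain $Z_i$.

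**Theorem 4.1** *For all $n\ge1$ and $k\ge2$, there is a database of $n+k$ records in $\mathbb R^n$ such that, under uniform noise, at most $n$ records ever fail to be k-randomized, and*

$$\mathcal R\ge\frac{\sqrt{n/2}}{n+k}.$$

**Proof:** Place $k$ records at the origin. These are always k-randomized. For $b=1\ldots n$, place an outlier at $(1-v_b)e_b$, where $e_b$ is the $b$th unit vector and $v_b=1/\sqrt{2b}$.

Call $b$ *missing* if no published row has its $b$th attribute above 1. Only the row of outlier $b$ can exceed 1 in this attribute. Thus the outliers are missing independently, with probabilities $v_b$. The row of a missing outlier lies in $B_0$, and so it is k-randomized.

The attack assigns to a row $z$ the largest missing $b$ with $z_b\ge1-v_b$, and an arbitrary name if there is none. A missing outlier is always eligible for its own row. It loses that row to some $b'>b$ only if $b'$ is missing and the row's attribute $b'$ is at least $1-v_{b'}$. These events have probabilities $v_{b'}^2$. They are independent of one another and of whether $b$ is missing.

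Therefore outlier $b$ is k-randomized and correctly named with probability at least

$$v_b\prod_{b'=b+1}^n\Big(1-\frac1{2b'}\Big)\ge\frac1{\sqrt{2b}}\prod_{b'=b+1}^n\sqrt{\frac{b'-1}{b'}}=\frac1{\sqrt{2n}} .$$

Summing over the $n$ outliers gives the result. ■

For example, take $k=10{,}000$ and $n=526$. More than 95% of the rows are always k-randomized, yet the residual risk exceeds $15/k$.

Let $\mathcal R^*(k,q)$ be the supremum of $\mathcal R$ over all dimensionalities, databases and perturbing densities with failure fraction at most $q$.

**Theorem 4.2 (Square-root law)** *Let $k\to\infty$, and let $q=q(k)\in(0,1]$ satisfy $qk/\ln^2k\to\infty$. Then*

$$\mathcal R^*(k,q)=(1+o(1))\sqrt{\frac{q^*(1-q^*)}{2k}},\qquad q^*=\min(q,1/2).$$

*The same holds if the supremum is restricted to uniform noise. In particular, $\mathcal R^*(k,1)=(1+o(1))/\sqrt{8k}$.*

**Proof:** The assumption gives $\gamma(k,q)\gg(\ln k)/k$, so the upper bound follows from Corollary 3.1.

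For the lower bound, apply Theorem 4.1 with $n=\lfloor q^*k/(1-q^*)\rfloor$. The failure fraction is at most $n/(n+k)\le q$. Without rounding, $\sqrt{n/2}/(n+k)$ would equal $\gamma(k,q)$. Since $n\to\infty$, rounding changes it by a factor $1+o(1)$. ■

**Conclusion 4.1** *For large $k$, the worst-case residual risk of k-randomization is that of anonymity groups of size about $\sqrt{8k}$. Lowering the failure fraction to a fixed $q>0$ improves only the constant.*

### 4.2 Effects of Dimensionality

Theorem 4.1 spends one attribute on each outlier. We now show that far fewer attributes suffice, but that their number must grow with $k$.

**Theorem 4.3** *Under uniform noise in dimension $d$, every database has $\mathcal R=O(4^d(\ln k)/k)$, with an absolute implied constant.*

**Proof:** Let $\Omega$ be the set of points which lie in at least $k$ boxes. Only records whose boxes meet $\Omega$ can be k-randomized. Disclose all the other rows, and let $V$ be the volume of the union of the remaining boxes.

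Choose a maximal subset of $\Omega$ whose points have pairwise $\ell_\infty$ distances greater than 1. No box contains two of these points, so there are at most $N/k$ of them. Every box which meets $\Omega$ lies within distance 2 of one of them. Hence $V\le4^dN/k$.

For the remaining rows,

$$E\sum_t\|p_t\|_2^2\le E\sum_t\max_ip_t(i)=V .$$

Lemmas 3.2 and 3.3 now give $N\mathcal R\le2V+4e^6(V\ln k+N/k)$. ■

**Theorem 4.4** *Let $A$ and $M$ be positive integers with $4k\big(\frac{A+3}{4A}\big)^M\le1$. There is a database of $2k$ records in dimension $AM$ such that, under uniform noise, the failure fraction is at most $1/2$ and $\mathcal R\ge2^{-M-2}$.*

**Proof:** Divide the attributes into $M$ blocks of size $A$. Place $k$ records at the origin. For each of $k$ outliers $b$, form a set $T_b$ by picking one attribute from each block, uniformly and independently. Let $X_b$ equal $1/2$ on $T_b$ and 0 elsewhere. Then $Z_b\in B_0$ with probability $v=2^{-M}$, and in that case $b$ is k-randomized.

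Call $b$ missing if no row lies in $B_b\setminus B_0$. This implies $Z_b\in B_0$. The attack gives each row the name of a missing outlier whose box contains it, whenever one exists.

Condition on $Z_b\in B_0$. The row of $b$ is named correctly unless some other outlier $b'$ satisfies one of the following:

(i) $Z_{b'}\in B_b$;

(ii) $Z_{b'}\in B_0$ and $Z_b\in B_{b'}$.

With $j=|T_b\cap T_{b'}|$, these events have conditional probabilities $v^24^j$ and $v^22^j$ respectively. Over the choice of the sets, $E[4^j]=(1+3/A)^M$. The conditional probability of failure is therefore on average at most

$$2kv^2(1+3/A)^M\le\tfrac12 .$$

The outliers form half of the database, so some choice of the sets gives $\mathcal R\ge v/4$. ■

Taking $M=\lceil\frac12\log_2(4ek)\rceil$ and $A=3M$ gives $\mathcal R\ge1/(27\sqrt k)$ in dimension $3M^2=O(\ln^2k)$. Alternatively, fix $\varepsilon>0$, take $A$ to be a sufficiently large constant, and take the least admissible $M$. This gives $\mathcal R\ge k^{-1/2-\varepsilon}$ for large $k$, in dimension $O_\varepsilon(\ln k)$.

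**Conclusion 4.2** *Under uniform noise, the residual risk is at most $k^{-1+o(1)}$ in dimension $o(\ln k)$. Its worst-case exponent comes arbitrarily close to $1/2$ once the dimension is a large enough multiple of $\ln k$.*

### 4.3 Gaussian Perturbing Distribution

Gaussian noise has no boundary, so the adversary cannot be certain that an outlier is missing. We compensate by using many distant clusters. The fits then vary so widely that an outlier is not much more likely to be missing than to be beaten by a cluster.

**Theorem 4.5** *Fix $q\in(0,1]$. For all sufficiently large $k$, there is a database of $\exp(O(\ln^3k))$ distinct records such that, under standard gaussian noise, the failure fraction is at most $q$ and*

$$\mathcal R\ge\frac{c_q}{\sqrt k\,(\ln k)^{3/2}} ,$$

*where $c_q>0$ depends only on $q$.*

**Proof:** Implied constants may depend on $q$. Let $\bar\Phi$ be the upper tail of the standard normal distribution, and set

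$$L=\ln k,\qquad\Lambda=L^{3/2},\qquad T=\Lambda^2/2,\qquad\rho=\sqrt L+\sqrt{L+\Lambda^2},$$

$$J=\big\lceil\ln(4/q)/\bar\Phi(\Lambda)\big\rceil,\qquad n=Jk,\qquad N=\lceil4n/q\rceil,\qquad T'=\ln(2N).$$

Then $\rho\sim\Lambda$ and $(\rho^2/2-T)/\rho=\sqrt L$. Also $J\asymp\Lambda e^T$, so $0<T'-T=O(L)$.

*The database.* We use $J+n$ attributes. For each of the first $J$ attributes $j$, place a cluster of $k$ records at $\Lambda e_j$. For each of the other $n$ attributes $b$, place one outlier at $\rho e_b$. Place the remaining $N-2n$ records at the origin.

We measure fits relative to the origin. Cluster $j$ has fit $\Lambda z_j-T$, which exceeds $T$ when $z_j>\Lambda$. Outlier $b$ has fit $\lambda_b(z)=\rho z_b-\rho^2/2$.

A row from outside the clusters has $z_j>\Lambda$ for some $j\le J$ with probability at least $1-e^{-J\bar\Phi(\Lambda)}\ge1-q/4$. On this event, a record at the origin is beaten by $k$ others. The failure fraction is therefore at most $2n/N+q/4\le3q/4$.

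*Tail estimates.* On the outlier's own row, $\lambda_b$ is normal with mean $\rho^2/2$ and standard deviation $\rho$. Let $I=[T-1,T]$. For this row,

$$w:=P(\lambda_b\in I)=\bar\Phi(\sqrt L)-\bar\Phi(\sqrt L+1/\rho)\asymp\frac1{\sqrt k\,\Lambda},$$

$$v:=P(\lambda_b\le T')=\bar\Phi\big(\sqrt L-O(L^{-1/2})\big)=O\Big(\frac1{\sqrt{kL}}\Big).$$

On any other row, the law of $\lambda_b$ is obtained by multiplying this law by $e^{-\lambda_b}$. On such a row, therefore,

$$P(\lambda_b\in I)\le e^{1-T}w,\qquad P(\lambda_b>T')\le\frac1{2N}.$$

*The attack.* Call $b$ missing if no row has $\lambda_b>T'$. Give a row $z$ the name of a missing outlier with $\lambda_b(z)\in I$, whenever one exists. Outlier $b$ is k-randomized and correctly named if the following four events occur:

(i) $\lambda_b(Z_b)\in I$. This has probability $w$.

(ii) Some cluster has fit above $T$ on the row $Z_b$. This has probability at least $3/4$.

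(iii) No other row has $\lambda_b>T'$. This has probability at least $1/2$.

(iv) No outlier $b'\ne b$ satisfies both $\lambda_{b'}(Z_{b'})\le T'$ and $\lambda_{b'}(Z_b)\in I$. This has probability at least $1-nve^{1-T}w=1-O(L^{-1/2})$.

The four events depend on disjoint sets of noise coordinates, so they are independent. Hence $\mathcal R\ge(3/8-o(1))\,wn/N$, which has the required order.

Finally, move the records slightly to make them distinct, and keep the attack unchanged. Up to null sets, every event used above is determined by strict inequalities. Both estimates therefore persist, with an arbitrarily small loss, when the displacement is small enough. ■

**Conclusion 4.3** *For fixed $q$, the worst-case residual risk under gaussian noise is $k^{-1/2+o(1)}$. Changing from uniform to gaussian noise does not restore the exponent of k-anonymity.*

## 5 Discussion and Future Directions

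The k-randomized rows of a table are not protected independently of the other rows. A failure fraction $q$ raises their worst-case residual risk from $1/k$ to about $\sqrt{q/(2k)}$, for small $q\gg(\ln k)^2/k$. A quantile of the randomization level is thus an incomplete summary of a release. Theorem 3.2 suggests also reporting the smallest probability with which an individual record is k-randomized.

That probability should not be raised by redrawing the noise until every record passes. To see this, take the database of Theorem 4.1 with every $v_b$ equal to a small $\varepsilon$. Redraw each row until it is k-randomized with respect to the nominal uniform density. The row of outlier $b$ then has $z_b\ge1-\varepsilon$. With probability at least $1-n\varepsilon$, this is its only attribute so large, and the outlier is identified. This is an instance of the minimality attacks of [11].

Three gaps remain. First, when $q=O((\ln k)^2/k)$, we bound the risk by $O((\ln k)/k)$ and do not claim that the logarithm is needed. Second, we have not optimized $c_0$, so the upper bounds are of asymptotic interest, whereas Theorems 4.1 and 4.4 are explicit for every $k$. Third, our gaussian bounds differ by a factor of order $(\ln k)^{3/2}$, and the example is large. It would be interesting to determine the gaussian exponent when the size of the database is a fixed power of $k$.
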